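# Max-Throughput for $k$-of-$n$ Testing: Near-Linear Time for the Conservative Variant, and a Combinatorial Strongly Polynomial Algorithm for the Standard One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hellerstein, Özkan and Sellie showed how to maximize the throughput of conservative $k$-of-$n$ testing with $O(n(\log n+k))$ arithmetic operations, when the output is given in compressed form. We replace the term $k$ in this bound by $\log^2k\log\log k$. We also show how to list an optimal routing with at most $n$ permutations using $\tilde O(n^2)$ operations. We then answer their question of whether standard $k$-of-$n$ testing has a polynomial-time combinatorial algorithm. Our algorithm for that problem is exact and strongly polynomial, and performs $\tilde O(n^{12})$ operations.

## 1 Introduction

In $k$-of-$n$ testing, an item $x\in\{0,1\}^n$ has independent coordinates, and $x_i=1$ with known probability $p_i$. Test $i$ reveals $x_i$. The task is to decide whether $x$ has at least $k$ zeros. *Standard* testing stops after $k$ zeros or $n-k+1$ ones have been found. *Conservative* testing stops only after $k$ zeros have been found or every test has been done. The conservative rule suits a factory that discards items with $k$ defects and must locate every defect in the items it keeps.

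In the MaxThroughput problem, each test has its own processor, and processor $i$ can handle $r_i$ items per unit time. A stream of items must be divided among testing strategies so that as many items as possible are processed per unit time.

The case $k=1$ was solved by Kodialam [16], and in $O(n^2)$ time by Condon et al. [5]. For general $k$, Hellerstein, Özkan and Sellie [14] solved the conservative problem in time $O(n(\log n+k)+o)$, where $o$ is the cost of writing the output. For the standard problem they used the ellipsoid method, and asked for a combinatorial algorithm.

**Our Results.** We improve the main theorem of [14] in running time and in scope. As in [14], we assume $0<p_i<1$ and $r_i>0$, and we count exact arithmetic operations and comparisons.

1. The conservative problem can be solved in time $O(n(\log n+\beta(k))+o)$, where $\beta(k)=O(\log^2k\log\log k)$ (Theorem 3). This is faster than [14] whenever $k=\omega(\log n)$ and the output is compressed. For $k=\Theta(n)$, the time drops from quadratic to near-linear.
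2. An optimal conservative routing with at most $n$ permutations can be listed in time $O(n^2\beta(k))$ (Theorem 4). The explicit output in [14] has $O(n^2)$ permutations and takes time $O(n^3)$.
3. The standard problem has a deterministic combinatorial algorithm running in time $\tilde O(n^{12})$ (Theorem 10). On rational input, all its numbers have polynomial length, so it is strongly polynomial.

Here $\tilde O$ hides powers of $\log n$. The third algorithm moves load between pairs of processors and raises prices on sets of processors. It uses no linear programming subroutine. Its exponent is large, and we do not claim that it beats the ellipsoid method on inputs with short encodings.

***Output Representation.*** The first result supports all the representations of [14], including the compressed one, for which $o=O(n)$. The second result lists permutations with their flows. The third lists at most $2n-1$ adaptive strategies with their flows, and each strategy is specified by two permutations.

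## 2 Related Work

Kodialam [16] identified the polymatroid underlying the case $k=1$. Hellerstein and Lidbetter [12] studied max-min problems over a single polymatroid, and showed that a monotonicity condition reduces the optimal value to a search over prefixes. Formula (3) below is of this type. They assume constant-time access to the submodular function, whereas evaluating it is the bottleneck here. Our evaluation method extends the fast computation of a single $k$-out-of-$n$ probability by Belfore [1]. Our construction with $n$ permutations follows the sparse algorithm of Condon et al. [5] for $k=1$.

For the standard problem, the earlier methods we know use a minimum-cost testing algorithm as an oracle. They either call the ellipsoid method or return an approximation [6, 13, 14, 17]. The minimum-cost problem was solved by Salloum and Breuer [19] and Ben-Dov [2]; see also [3]. Lemma 5 is a polyhedral form of their argument.

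That lemma leads to a problem on two differently scaled polymatroids, which resembles network flow with gains. Végh [20] and Olver and Végh [18] gave strongly polynomial algorithms for maximizing such flows. Eguchi, Fujishige and Takabatake [9] gave a weakly polynomial algorithm with a polymatroid constraint on the sources.

We borrow several tools. Fitting pairs and relabelled excesses are used as in [18]. The sum-of-squares potential and the use of a gap among the excesses come from market algorithms [7, 8]. Our inner routine is the push-relabel method of Fujishige and Zhang [10]. Measuring progress by precedence relations and the lattices they generate is familiar from [11, 15].

## 3 Problem Definitions

Let $n\ge2$ and $1\le k\le n$. Write $[m]=\{1,\dots,m\}$, $N=[n]$ and $q_i=1-p_i$.

A strategy $T$ is a decision tree. Its *load vector* $g(T)$ has as its $i$th entry the probability that $T$ performs test $i$. We assume that strategies never repeat a test and stop as soon as their rule permits, since pruning cannot increase a load.

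### 3.1 The MaxThroughput problem

---

**MaxThroughput LP:** Maximize $F=\sum_T z_T$ subject to $\sum_T z_T\,g(T)\le r$ and $z\ge0$.

---

A feasible $z$ is a *routing*, and $F$ is its throughput. Following [14], this is the $\mathsf{SMT}(k)$ problem when $T$ ranges over standard strategies, and the $\mathsf{CMT}(k)$ problem when $T$ ranges over conservative ones.

### 3.2 Load polytopes

We treat zeros and ones as two *sides* $c\in\{0,1\}$. Put $k_0=k$, $k_1=n-k+1$, $w^0=q$ and $w^1=p$. Let $Z_c(S)$ be the number of $i\in S$ with $x_i=c$, and let $\rho_c(S)=\mathbf E[\min(k_c,Z_c(S))]$. For $i\notin S$,

$$\rho_c(S\cup\{i\})-\rho_c(S)=w^c_i\Pr[Z_c(S)<k_c]. \tag{1}$$

Hence $\rho_c$ is submodular and strictly increasing.

The *slack* of $S$ for a vector $h^c\in\mathbb R^n$ is

$$\operatorname{sl}_c(S)=\rho_c(S)-\sum_{i\in S}w^c_ih^c_i .$$

A set is *tight* if its slack is zero. Let $P_c$ be the set of vectors for which all slacks are nonnegative and $N$ is tight. For a vector in $P_c$, submodularity gives

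$$\operatorname{sl}_c(S\cup S')+\operatorname{sl}_c(S\cap S')\le \operatorname{sl}_c(S)+\operatorname{sl}_c(S'), \tag{2}$$

with all four terms nonnegative. In particular, unions and intersections of tight sets are tight.

A strategy is *$c$-conservative* if it stops exactly when it has seen the value $c$ on $k_c$ tests or has performed every test. Thus $0$-conservative means conservative. Let $\gamma^c(\pi)$ be the load vector of the $c$-conservative strategy that follows the permutation $\pi$.

## 4 Faster Algorithms for the $\mathsf{CMT}(k)$ problem

Two lemmas are used throughout the paper.

**Lemma 1.** *If $T$ is $c$-conservative, then $g(T)\in P_c$. Every prefix of $\pi$ is tight for $\gamma^c(\pi)$.*

*Proof.* Whether $T$ performs test $i$ does not depend on $x_i$. So $\sum_{i\in S}w_i^cg_i(T)$ is the expected number of tests in $S$ on which $T$ sees the value $c$. That number is at most $\min(k_c,Z_c(S))$. Equality holds if $S=N$, or if $T$ follows a permutation with prefix $S$. ∎

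Let $\mathsf M(m)=O(m\log m\log\log m)$ be the bound of [4] for multiplying two polynomials of degree $m$ exactly. Put $\beta(k)=\mathsf M(k)\log(2k)/k$.

**Lemma 2.** *Given $\pi$, the vector $\gamma^c(\pi)$ and the values of $\rho_c$ on all prefixes of $\pi$ can be computed in time $O(n\beta(k_c))$.*

*Proof.* By symmetry, take $c=0$ and $\pi=(1,\dots,n)$. By (1), it suffices to compute $G_a=\Pr[Z_0([a])<k]$ for $0\le a<n$. This is the coefficient of $\zeta^{k-1}$ in

$$H_a(\zeta)=(1-\zeta)^{-1}\prod_{i\le a}(p_i+q_i\zeta).$$

Divide the indices into groups whose size is the power of two in $[k,2k)$, padding with factors equal to $1$. In each group, multiply the factors along a balanced binary tree and keep all subproducts. This costs $O(\mathsf M(k)\log 2k)$ per group. One more multiplication per group gives $H_a\bmod\zeta^k$ at the start of every group.

The values $G_a,\dots,G_{a+m-1}$ depend on $H_a$ only through its coefficients of degrees $k-m,\dots,k-1$, where negative degrees have coefficient zero. We compute the values recursively from this window. The first half needs the top $m/2$ coefficients of the window. The second half needs the corresponding coefficients of $H_{a+m/2}$, which we obtain by multiplying the window by a stored subproduct of degree at most $m/2$.

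The recursion also costs $O(\mathsf M(k)\log2k)$ per group, and there are $O(n/k)$ groups. ∎

For the rest of this section, number the processors so that $r_1\ge\dots\ge r_n$, and put $b_m=\rho_0(N)-\rho_0([m])$. By Lemma 1, every conservative strategy satisfies $\sum_{i>m}q_ig_i(T)\ge b_m$. No routing therefore has throughput above

$$F^*=\min_{0\le m<n}\ \frac{1}{b_m}\sum_{i>m}q_ir_i. \tag{3}$$

### 4.1 The Equalizing Algorithm in Near-Linear Time

**Theorem 3.** *The $\mathsf{CMT}(k)$ problem can be solved in time $O(n(\log n+\beta(k))+o)$, with any output representation of [14]. For the compressed representation, $o=O(n)$.*

*Proof.* The algorithm of [14] partitions the sorted processors into intervals, called megaprocessors, and sends flow through the intervals in order. Inside an interval it mixes the cyclic shifts, giving weight proportional to $q_i$ to the shift that ends with $i$. Adjacent intervals merge when their residual capacities become equal. We use two facts proved there.

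* One unit of flow puts the same load $\xi(E)$ on every processor of an interval $E$ [14, Lemma 3 and §4.3].
* The algorithm returns an optimal routing in time $O(n\log n+o)$, apart from evaluating $\xi$ on $O(n)$ intervals [14, §4.3].

Let $E=\{a+1,\dots,b\}$. Every permutation used while $E$ is a megaprocessor has both $[a]$ and $[b]$ as prefixes. Lemma 1 gives

$$\xi(E)=\frac{\rho_0([b])-\rho_0([a])}{\sum_{i\in E}q_i}.$$

After one application of Lemma 2 and one pass to compute prefix sums of $q$, each evaluation takes constant time. ∎

### 4.2 Routings with at Most $n$ Permutations

**Theorem 4.** *An optimal routing for the $\mathsf{CMT}(k)$ problem that uses at most $n$ permutations can be listed in time $O(n^2\beta(k))$. Any vector in $P_c$ can be written as a convex combination of at most $n$ vectors $\gamma^c(\pi)$ in time $O(n^2\beta(k_c))$.*

*Proof.* We route $F^*$ units. Let $F'$ be the amount not yet routed and $r'$ the residual capacities. We keep the margins

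$$\Delta_m=\sum_{i>m}q_ir'_i-F'b_m\qquad(0\le m\le n)$$

nonnegative. They are so initially by (3), and $\Delta_n=0$.

In each round, cut the list $1,\dots,n$ after every $m$ with $\Delta_m=0$. Reverse each piece in place to obtain a permutation $\pi$. By Lemma 1, sending flow along $\pi$ changes neither $\Delta_0$ nor the margin at a cut. Send flow until $F'=0$ or another margin vanishes. Every round but the last adds a cut in $[n-1]$, so there are at most $n$ rounds. Each takes time $O(n\beta(k))$ by Lemma 2.

Within a piece, $\gamma^0_i(\pi)$ is nondecreasing in $i$. Pieces only split, so $r'$ remains nonincreasing within each piece. When $F'=0$, the last element $m$ of any piece satisfies $q_mr'_m=\Delta_{m-1}-\Delta_m\ge0$. Hence $r'\ge0$, and the routing is feasible and optimal.

For the second statement, take $c=0$ by symmetry. A vector of $P_0$ is positive, because $\rho_0$ is strictly increasing, so we may use it as $r$. Then $F^*=1$. The resulting loads are at most $r$ and have the same $q$-weighted sum as $r$. They therefore equal $r$. ∎

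## 5 A Combinatorial Algorithm for the $\mathsf{SMT}(k)$ problem

Given permutations $\pi_0,\pi_1$, define a standard strategy $T(\pi_0,\pi_1)$ as in [2, 19]. Suppose the value $c$ has been seen $a_c<k_c$ times, for both values of $c$. Perform the least-numbered test that is, for both $c$, among the first $k_c-a_c$ unperformed tests of $\pi_c$. Such a test exists because these two lists have total length $n-a_0-a_1+1$.

**Lemma 5.** *Every standard strategy has load vector $h^0+h^1-\mathbf 1$ for some $h^0\in P_0$ and $h^1\in P_1$. The load vector of $T(\pi_0,\pi_1)$ is $\gamma^0(\pi_0)+\gamma^1(\pi_1)-\mathbf 1$.*

*Proof.* Given a standard strategy $T$, let $T^c$ run $T$ and then perform all remaining tests, unless $T$ has seen the value $c$ on $k_c$ tests. Then $T^c$ is $c$-conservative. A test performed by $T$ is performed by both $T^0$ and $T^1$. Any other test is performed by exactly one of them. Hence $g(T)=g(T^0)+g(T^1)-\mathbf 1$, and Lemma 1 gives the first claim.

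Now let $T=T(\pi_0,\pi_1)$. Consider an item with $Z_c(N)\ge k_c$, and let $j$ be the $k_c$th test in $\pi_c$ with value $c$. On this item, $T^c$ agrees with $T$. At every step, at least $k_c-a_c$ unperformed tests lie at or before $j$ in $\pi_c$. So $T^c$ performs no test after $j$. On all other items, the $c$-conservative strategy following $\pi_c$ performs every test.

Thus $g(T^c)\le\gamma^c(\pi_c)$. Equality holds because $N$ is tight for both vectors. ∎

A *plan* is a pair $h=(h^0,h^1)\in P_0\times P_1$, and its load is $g=h^0+h^1-\mathbf 1$. By Lemma 5 and Theorem 4, the maximum throughput is $1/\lambda^*$, where

$$\lambda^*=\min\{\lambda:\ \text{some plan has } g\le\lambda r\}.$$

**Example.** Take the 2-of-3 instance of [14] with $p=(\frac12,\frac14,\frac34)$ and $r=(2,\frac74,\frac74)$. If both permutations end with test 1, the load is $(\frac58,1,1)$. If $\pi_0$ ends with test 3 and $\pi_1$ with test 2, it is $(1,\frac58,\frac58)$. Sending $32/39$ and $58/39$ units along these two strategies gives throughput $30/13$.

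To see that this is optimal, put prices $y=(2,1,1)$ on the tests. Every permutation has $y\cdot\gamma^c(\pi)\ge 29/8$, so every plan has $y\cdot g\ge13/4$. Since $y\cdot r=15/2$, the throughput is at most $30/13$.

### 5.1 Prices and Transfers

Let $y>0$ be a vector of *prices*. The *level* of processor $i$ on side $c$ is $u^c_i=y_i/w^c_i$. Processors with equal levels on a side are *tied*, and the classes of tied processors are the *blocks* of that side. The *tie graph* joins processors that are tied on either side. The sets

$$L^c_y(s)=\{i:u^c_i<s\}\qquad(s>0)$$

are the *lower sets*. A plan *fits* $y$ if every lower set on side $c$ is tight for $h^c$, for both $c$. We omit $c$ when the side is clear.

For any plan and any price vector $z$, summing by levels gives

$$z\cdot g=\Phi(z)+D_h(z),\qquad D_h(z)=\sum_c\int_0^\infty \operatorname{sl}_c(L_z^c(s))\,ds. \tag{4}$$

Here $\Phi(z)=\sum_c\int_0^\infty[\rho_c(N)-\rho_c(L^c_z(s))]\,ds-\sum_i z_i$ does not depend on the plan. A plan that fits $y$ therefore minimizes $y\cdot g$.

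A *state* is a triple $(y,h,\lambda)$ such that $h$ fits $y$ and $g\le\lambda r$. The *excess* of processor $i$ is $e_i=y_i(\lambda r_i-g_i)\ge0$. Comparing $h$ with an optimal plan shows that

$$0\le(\lambda-\lambda^*)\,r\cdot y\le\sum_i e_i. \tag{5}$$

Suppose $h$ fits $y$, and $i,j$ are tied on side $c$. A *transfer* of size $\alpha$ from $i$ to $j$ subtracts $\alpha/w_i^c$ from $h^c_i$ and adds $\alpha/w^c_j$ to $h^c_j$. It preserves $y_ig_i+y_jg_j$. The result is a fitting plan as long as $\alpha$ is at most the *capacity*

$$\min\{\operatorname{sl}_c(S):j\in S,\ i\notin S\}.$$

The transfer is *available* if its capacity is positive.

**Lemma 6.** *A capacity can be computed in time $\tilde O(n)$.*

*Proof.* Let $S$ be a largest minimizing set. Take $a\in S\setminus\{j\}$ and $b\notin S\cup\{i\}$. Removing $a$ does not decrease the slack, and adding $b$ increases it. By (1),

$$h_a^c\ge\Pr[Z_c(S\setminus\{a\})<k_c]\ge\Pr[Z_c(S)<k_c]>h_b^c.$$

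So $S$ is a prefix of the order that begins with $j$, ends with $i$, and lists the other processors by decreasing $h^c$. Apply Lemma 2. ∎

For a fitting plan, call $A\subseteq N$ *closed* if no transfer out of $A$ is available. This is equivalent to the following condition on both sides:

$$\{i:u_i<U\}\cup\big(\{i:u_i=U\}\setminus A\big)\ \text{ is tight for every level }U. \tag{6}$$

Indeed, these tight sets block all transfers out of $A$. Conversely, suppose $A$ is closed. For $i\in A$ and $j\notin A$ at level $U$, choose a tight set $S_{ij}$ containing $j$ but not $i$. Intersecting $\bigcup_j\bigcap_iS_{ij}$ with $\{u\le U\}$ and adding $\{u<U\}$ produces the set in (6).

Write $B_U=A\cap\{u=U\}$, and define

$$\varphi(A)=\sum_c\sum_U U\big[\rho_c(\{u\le U\})-\rho_c(\{u\le U\}\setminus B_U)\big].$$

By (6), every fitting plan satisfies

$$\sum_{i\in A}y_ig_i\ge\varphi(A),\quad\text{with equality exactly when $A$ is closed.} \tag{7}$$

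**Lemma 7.** *Any set $A$ can be made closed by $O(n^2)$ transfers out of $A$.*

*Proof.* On each side, take the processors $j\notin A$ one at a time. For each $i\in A$ tied with $j$, make a transfer from $i$ to $j$ at full capacity. A transfer into $j$ preserves every tight set containing $j$.

After the turn of $j$, unions and intersections as above give a tight set between $\{u<u_j\}$ and $\{u\le u_j\}$ that contains $j$ and no member of $A$ at level $u_j$. No later transfer leaves this set, so it stays tight. ∎

A *bottleneck* of a state is a nonempty closed set on which all excesses are zero.

**Lemma 8.** *In time $\tilde O(n^5)$, any state can be replaced by one with a known bottleneck, without changing $y$ and without increasing $\lambda$ or any excess.*

*Proof.* We first describe a routine $\mathrm{Drain}(d)$, following [10]. Call $i$ *overloaded* if $g_i>d_i$. Each processor has a label $\ell_i$, initially zero, and a pointer that scans the pairs $(c,j)$ in lexicographic order.

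Repeatedly choose an overloaded $i$ whose label is largest among those below $n$. Let its pointer be at $(c,j)$. If $\ell_i=\ell_j+1$ and the transfer $i\to j$ on side $c$ is available, transfer until either the capacity or the overload is gone. If $i$ is still overloaded, advance its pointer. When the pointer runs off the end, reset it and increase $\ell_i$ by one.

We claim that every available transfer $a\to b$ on side $c$ satisfies $\ell_a\le\ell_b+1$, with strict inequality if the pointer of $a$ has passed $(c,b)$. Pointer advances and label increases preserve this.

Suppose a transfer $i\to j$ makes $a\to b$ available. Beforehand there was a tight set containing $b$ but not $a$, and every such set contained $i$ but not $j$. Unions and intersections with lower sets show that all four processors lie in one block. Unions and intersections with other tight sets show that $a\to j$ was available unless $a=j$, and that $i\to b$ was available unless $i=b$. Hence

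$$\ell_a\le\ell_j+1=\ell_i\le\ell_b+1.$$

If equality holds throughout, the pointer of $a$ has not passed $(c,j)$, and the pointer of $i$ has not passed $(c,b)$. The latter pointer is at $(c,j)$, so $j\le b$. Thus the pointer of $a$ has not passed $(c,b)$, which proves the claim.

There are $O(n^3)$ pointer advances. Every other step clears an overload at the largest active label, which happens at most $n$ times between label increases. By Lemma 6, Drain takes time $\tilde O(n^4)$.

No load falls below the minimum of $d_i$ and its initial value, and processors with $g_i<d_i$ keep label zero. If overload remains, let $A'$ be the set reachable from overloaded processors by available transfers. This set is closed. Its labels are positive, because overloaded processors have label $n$. Hence $g\ge d$ on $A'$.

Now put $\lambda_A=\varphi(A)/\sum_{i\in A}y_ir_i$. By (7), any fitting plan with $g\le\hat\lambda r$ has $\hat\lambda\ge\lambda_A$. Start with $A=N$ and call $\mathrm{Drain}(\lambda_Ar)$. If overload remains, replace $A$ by $A'$ and repeat from the current plan.

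In each call, $A$ is closed and contains all overloaded processors. All transfers stay within $A$, which remains closed by (7). If overload remains, then $A'\subseteq A$ and $\lambda_{A'}>\lambda_A$, so $A'\ne A$. Thus some call, among the first $n$, ends without overload. Its value $\lambda_A$ is at most $\lambda$, and is at least $\lambda_S$ for every nonempty $S$.

Finally, restore the original plan, set $\lambda=\lambda_A$, and call $\mathrm{Drain}(\lambda r)$. No overload remains, since otherwise $\lambda_{A'}>\lambda_A$. No excess has increased. By (7), $A$ is a bottleneck. ∎

The next lemma limits how much the lower sets of two price vectors can differ.

**Lemma 9.** *Let $h$ fit $y$, let $h'$ fit $y'$, and put $E=\sum_iy_i(g'_i-g_i)^+$. On either side, for every $s>0$ and every lower set $L'$ of $y'$, the set $L_y(s)\cup L'$ has slack at most $nE/s$ under $h$.*

*Proof.* Write $\wedge$ for the coordinatewise minimum. The functions $D_h$ and $D_{h'}$ are positively homogeneous. By (2), each satisfies $D(z\wedge z')\le D(z)+D(z')$. Also $D_h(y)=D_{h'}(y')=0$.

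Let $z(t)=ty\wedge y'$ and $0<t<t'$. Since $z(t')=\big((t'/t)z(t)\big)\wedge y'$, we have

$$D_{h'}(z(t'))\le\frac{t'}{t}D_{h'}(z(t)),\qquad D_{h'}(z(t))\le tD_{h'}(y)=t\,y\cdot(g'-g).$$

By (4), $D_h(z)=D_{h'}(z)+z\cdot(g-g')$. Moreover, $0\le z(t')-z(t)\le(t'-t)y$. Therefore

$$D_h(z(t'))-D_h(z(t))\le(t'-t)\Big[y\cdot(g'-g)+\sum_iy_i(g_i-g'_i)^+\Big]=(t'-t)E. \tag{8}$$

The left side is the sum, over both sides, of

$$\int_0^\infty\Big[\operatorname{sl}\big(L_y(v/t')\cup L_{y'}(v)\big)-\operatorname{sl}\big(L_y(v/t)\cup L_{y'}(v)\big)\Big]\,dv .$$

The integrands are nonnegative, because taking a union with a tight set cannot increase slack.

Choose $0<v_0<v_1$ such that $L_{y'}(v)=L'$ on $(v_0,v_1)$. For a level $U$ of $y$, take $t=v_0/U$ and $t'=v_1/U$. On $(v_0,v_1)$, the integrand is at least

$$J_U=\operatorname{sl}(\{u<U\}\cup L')-\operatorname{sl}(\{u\le U\}\cup L').$$

So (8) gives $J_U\le E/U$. The sum of $J_U$ over the at most $n$ levels $U\ge s$ telescopes to $\operatorname{sl}(L_y(s)\cup L')$. ∎

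### 5.2 A Price-Raising Algorithm

**Theorem 10.** *There is a deterministic combinatorial algorithm that solves the $\mathsf{SMT}(k)$ problem with $\tilde O(n^{12})$ arithmetic operations and comparisons. Its routing uses at most $2n-1$ strategies of the form $T(\pi_0,\pi_1)$. On rational input, every number it computes has length polynomial in the input length.*

**Algorithm Outline.** Each iteration lowers $\lambda$ until there is a bottleneck. It then finds a gap among the excesses, raises prices below the gap, and transfers load across the gap whenever ties allow. To *raise* a set means to multiply its prices by a common factor that grows continuously from $1$, while the plan stays fixed.

The *share* of processor $i$ is $r_iy_i/\max_jr_jy_j$. A processor is *large* if its share is at least $1/(4n^2)$, and *small* otherwise. Put $\varepsilon=(2n)^{-20}$. A component of the tie graph is *anchored* if one of its shares is an integer multiple of $\varepsilon$. Anchoring serves only to keep the numbers short.

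**Pseudocode.**

---

**Initialization.** For each $c$, let $\pi_c$ sort the processors by increasing $1/(r_iw^c_i)$, and set $h^c=\gamma^c(\pi_c)$. Set $\lambda=\max_ig_i/r_i$ and $y_i=1/(\lambda r_i)$.

**Repeat Steps 1–4.**

1. Apply Lemma 8 to obtain a bottleneck. If it contains no large processor, **return** $(h,\lambda)$.

2. Choose $m\in[n]$ such that no excess lies in $(\frac{m-1}n,\frac mn)$. Let $\theta$ be the midpoint of this interval. For this iteration, call $i$ *low* if now $e_i<\theta$, and *high* otherwise. Let $K$ be the set of large low processors.

3. Repeat (a)–(c), interrupting them at the first instant when some excess equals $\theta$.

   (a) While some low processor outside $K$ is tied with a member of $K$, add it to $K$.

   (b) Close the set of low processors, as in Lemma 7.

   (c) Raise $K$ until a member of $K$ forms a new tie with a processor outside $K$. If the raise would never end, **return** $(h,\lambda)$.

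4. While some unanchored component contains a large processor, raise it until it becomes anchored or forms a new tie.

---

**Correctness.** The initial triple is a state, with all excesses in $[0,1]$ and all shares equal to $1$. The interval in Step 2 exists because at least one excess is zero.

During 3(c), every lower set is an old lower set or one of the sets (6) for the closed set of low processors. During Step 4, no new lower sets appear. So the algorithm maintains a state, apart from the internal work of Step 1. Prices never fall, and $\lambda$ never rises.

In Step 3, every excess moves only towards $\theta$. A new tie ends a strict inequality $u_i^c<u_j^c$ with $i\in K$, and that inequality cannot recur in this step. Hence Step 3 has $O(n^2)$ raises.

Each raise in Step 4 reduces the number of unanchored components, so there are at most $n$ of them. No share passes a multiple of $\varepsilon$. Thus $\max_jr_jy_j$ is unchanged, and each raise has factor at most $1+4n^2\varepsilon$.

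We restrict attention to the first $(2n)^{15}$ iterations; Lemma 12 will show that there are no others. Over these iterations, the factors in Step 4 have product at most $\exp(1/(8n^2))$. Since $\theta<1$, it follows that

$$e_i\le2\quad\text{in every state.} \tag{9}$$

**Lemma 11.** *At all times, some plan $\tilde h$ fits the current prices and has $\tilde g_j\le\lambda^*r_j$ for every small processor $j$.*

*Proof.* Initially no processor is small. Step 4 preserves fitting and makes no processor small. It remains to consider a raise in 3(c).

Before the raise, close the low set in $\tilde h$ by Lemma 7. This does not increase the load of a low processor. On each side, $h$ and $\tilde h$ are now both tight on the chain $\emptyset=S_0\subset\dots\subset S_m=N$ formed by the lower sets and the sets (6) for the low set. Each difference $S_t\setminus S_{t-1}$ is entirely low or entirely high.

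Combine the coordinates of $\tilde h$ on low processors with those of $h$ on high processors. For any $S$, the $w$-weighted sum of this vector over $S\cap(S_t\setminus S_{t-1})$ is at most

$$\rho\big(S_{t-1}\cup(S\cap S_t)\big)-\rho(S_{t-1})\le\rho(S\cap S_t)-\rho(S\cap S_{t-1}).$$

Summing over $t$ shows that the combination is a plan. It is tight on the chain, so it fits the prices throughout the raise.

Let $j$ be small at some point of the raise. If $j\in K$, its share has not fallen, so it was small before the raise. If $j$ is low and outside $K$, it has been small since Step 2. In both cases $\tilde h$ supplies the required bound. If $j$ is high, then (5) and (9) give

$$(\lambda-\lambda^*)r_jy_j\le\frac{2n}{4n^2}\le\theta\le e_j,$$

which says that $g_j\le\lambda^*r_j$. ∎

Suppose the algorithm returns in Step 1, with bottleneck $A$. By (7) and Lemma 11,

$$\lambda\sum_{i\in A}y_ir_i=\varphi(A)\le\lambda^*\sum_{i\in A}y_ir_i,$$

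so $\lambda=\lambda^*$. Suppose instead that it returns in 3(c). Then $K$ is nonempty and all its excesses are zero. During the raise, $r\cdot y$ grows without bound while $\sum_i e_i$ stays fixed. By (5), again $\lambda=\lambda^*$.

**Bounding the number of iterations.**

**Lemma 12.** *The algorithm completes $O(n^7\log n)$ iterations.*

*Proof.* Consider the first $I\le(2n)^{15}$ completed iterations. We use the potential $\Pi=\sum_ie_i^2$, which is initially at most $n$.

*The potential.* Step 1 does not increase $\Pi$. By (9), a raise in Step 4 adds at most $48n^3\varepsilon$, so all such raises together add less than $1$.

Call the increase of $\sum_i e_i$ during Step 3 the *gain* $G$ of the iteration. In that step, $\sum_i(e_i-\theta)^2$ falls by at least $1/(4n^2)$. Hence $\Pi$ increases by at most $2G-1/(4n^2)$.

A *moment* is an instant strictly inside a raise in 3(c). Let $X=\sum_{i\in K}e_i$. During Step 3, $X$ is nondecreasing and at most $n$. Gain accrues only during raises, where

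$$dG=dX=X\,d\ln y_i\qquad(i\in K). \tag{10}$$

So $G\le n$, and at most $1/(16n^2)$ of the gain accrues while $X\le1/(16n^2)$. Let $G^+$ be the total gain, over all $I$ iterations, at moments with $X>1/(16n^2)$. Since $\Pi\ge0$,

$$I\le8n^2(n+1+2G^+). \tag{11}$$

*Reference states.* For each $c$ and each ordered pair $i\ne j$, mark the last of the $I$ iterations in which some state has $u_i^c<u_j^c$, if there is one. Also mark iteration $I$. At most $2n^2$ iterations are marked, and the unmarked ones form at most $2n^2$ consecutive runs.

Fix a run. Let $(y',h',\lambda')$ be the state at the start of the marked iteration that follows it, and write $\operatorname{sl}'$ for slack under $h'$. We claim that if $L$ is a lower set of any state in the run, then

$$L_{y'}(s)\subseteq L\quad\Longrightarrow\quad \operatorname{sl}'(L)\le\frac{n^4}{2s}. \tag{12}$$

This is trivial for $L=\emptyset$ and $L=N$. Otherwise take $a\in L$ and $b\notin L$. By the marking rule, $u_a<u_b$ holds again at or after the reference state. That later state has a lower set $L_{ab}$ containing $a$ but not $b$. Its load is at most $\lambda'r$. So Lemma 9 applies to the reference state and this later state, with $E\le\sum_i e'_i\le2n$. It gives

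$$\operatorname{sl}'(L_{y'}(s)\cup L_{ab})\le2n^2/s.$$

Now $L=\bigcup_{a\in L}\bigcap_{b\notin L}(L_{y'}(s)\cup L_{ab})$, and there are at most $n^2/4$ pairs $(a,b)$. Thus (2) proves (12).

*Quiet moments.* Put $\Gamma=80n^{10}$. Consider a moment in the run, with state $(y,h,\lambda)$. Let $(y^\circ,h^\circ,\lambda)$ be the state just after Step 1 of the same iteration. Call the moment *quiet* if, on both sides and for all $i\in K$ and $j\in N$,

$$u'_j\ge u_i^\circ\quad\Longrightarrow\quad u'_j\ge\Gamma u_i. \tag{13}$$

We show that $X\le1/(16n^2)$ at a quiet moment, by bounding the three terms in

$$X=\sum_{i\in K}y_i(\lambda'r_i-g'_i)+\sum_{i\in K}y_i(g'_i-g_i)+(\lambda-\lambda')\sum_{i\in K}y_ir_i. \tag{14}$$

Taking $j=i$ in (13) gives $y_i\le y'_i/\Gamma$ on $K$. By (9), the first term is at most $2n/\Gamma$.

For the second term, note that at a moment every block lies inside $K$ or outside it. Let $B\subseteq K$ be a block of level $U$ on side $c$, and let $L=\{u<U\}$. Since prices never fall, (13) gives $L_{y'}(\Gamma U)\subseteq L$. Both $L$ and $L\cup B$ are tight for $h$. By (12),

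$$\sum_{i\in B}y_i(h'^c_i-h^c_i)=U\big[\operatorname{sl}'(L)-\operatorname{sl}'(L\cup B)\big]\le\frac{n^4}{2\Gamma}.$$

There are at most $2n$ blocks, so the second term is at most $n^5/\Gamma$.

For the third term, restrict the tie graph of $y^\circ$ to the bottleneck found in Step 1. Let $A$ be a component containing a large processor. Then $A$ is itself a bottleneck, and it lies in $K$ before the first raise. Hence $y=ty^\circ$ on $A$, for a single factor $t$.

Let $B$ be a nonempty intersection of $A$ with a block of $y^\circ$, at level $U$ on side $c$. Put $L=\{u^\circ\le U\}$. By (6), both $L$ and $L\setminus B$ are tight for $h^\circ$. By (13), $L_{y'}(\Gamma tU)\subseteq L$. Therefore

$$\sum_{i\in B}y_i(h^{\circ c}_i-h'^c_i)=tU\big[\operatorname{sl}'(L)-\operatorname{sl}'(L\setminus B)\big]\le\frac{n^4}{2\Gamma}.$$

On $A$ we have $g^\circ=\lambda r$ and $g'\le\lambda'r$. Summing over the sets $B$ gives

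$$(\lambda-\lambda')\sum_{i\in A}y_ir_i\le n^5/\Gamma.$$

The large processor of $A$ is still large, so $\sum_Ky_ir_i\le4n^3\sum_Ay_ir_i$. The third term of (14) is thus at most $4n^8/\Gamma$. Altogether, $X\le5n^8/\Gamma=1/(16n^2)$.

*The remaining moments.* At a moment that is not quiet, some side and some $i\in K$, $j\in N$ satisfy

$$u_i^\circ\le u'_j<\Gamma u_i .$$

Fix the side and the pair $(i,j)$. The number $u'_j$ is constant over the run. By (10), such moments with $u'_j/\Gamma<u_i\le u'_j$ contribute gain at most $n\ln\Gamma$. Those with $u_i^\circ\le u'_j<u_i$ all lie in one iteration, and contribute at most $n$.

Summing over the $2n^2$ choices and over the runs, and adding the marked iterations, we get

$$G^+\le2n^3+4n^5(1+\ln\Gamma).$$

By (11), $I\le64n^7(2+\ln\Gamma)\le640n^8<(2n)^{15}$. So the algorithm never completes $(2n)^{15}$ iterations, and the bound $I=O(n^7\log n)$ holds for the whole execution. ∎

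**Achieving the running time.** Step 1 takes time $\tilde O(n^5)$. Step 3 applies Lemma 7 $O(n^2)$ times, so it also takes time $\tilde O(n^5)$. The endpoint of a raise is computed directly, as a minimum of $O(n^2)$ candidate factors. In Step 4, the next multiple of $\varepsilon$ above a share is found by binary search with $O(\log n)$ comparisons. By Lemma 12, the total time is $\tilde O(n^{12})$.

To obtain the routing, decompose $h^0$ and $h^1$ by Theorem 4. Represent each decomposition as a partition of $[0,1]$ into at most $n$ intervals. Their common refinement has at most $2n-1$ intervals, each labelled by a pair $(\pi_0,\pi_1)$. Give $T(\pi_0,\pi_1)$ a flow equal to the length of its interval divided by $\lambda^*$. By Lemma 5, this routing is feasible and has throughput $1/\lambda^*$.

***Sizes of the numbers.*** Call a rational *short* if its length is bounded by a fixed polynomial in the input length that does not depend on the iteration. The following numbers are short.

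* The values $\rho_c(S)$ and $\theta$, and the initial data.
* The ratio of two prices connected in the tie graph. It is a product of fewer than $n$ ratios $w^c_a/w^c_b$.
* The ratio of the prices of two large processors in Step 2, since their components are anchored.
* The ratio of any two prices in $K$. Each member is connected by ties within $K$ to an initial member.
* The value of $\lambda$ after Step 1. It equals $\varphi(A)/\sum_Ay_ir_i$ for a connected component $A$ of the bottleneck, and this depends on the prices only through their ratios within $A$.

Store $h^0$, $h^1$ and the reciprocals $\mu_i=1/y_i$. Every update is then an affine combination of stored numbers with short coefficients. Indeed, the size of a transfer is a slack, or $w_i(g_i-\lambda r_i)$, or $\pm w_i(\lambda r_i-g_i-\theta\mu_i)$. A raise sets one $\mu_i$ to a short multiple of some $\mu_j$, or to $(\lambda r_i-g_i)/\theta$. It sets the other raised values to short multiples of this one.

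Each update therefore adds only polynomially many bits to a common denominator of the stored numbers and to their numerators. There are polynomially many updates, so all stored numbers have polynomial length.

The preliminary calls to Drain use values $\lambda_A$ whose length is polynomial in that of the current prices and the input. The same argument bounds the numbers in these calls. Their plans are discarded, so this growth does not accumulate across iterations. Finally, the updates in Theorem 4 are also affine with short coefficients. This completes the proof of Theorem 10. ∎

## References

[1] L. A. Belfore. An $O(n(\log_2 n)^2)$ algorithm for computing the reliability of $k$-out-of-$n$:G and $k$-to-$l$-out-of-$n$:G systems. *IEEE Trans. Reliability* 44, 1995.

[2] Y. Ben-Dov. Optimal testing procedures for special structures of coherent systems. *Management Science* 27, 1981.

[3] E. Boros and T. Ünlüyurt. Diagnosing double regular systems. *Ann. Math. Artif. Intell.* 26, 1999.

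[4] D. G. Cantor and E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Informatica* 28, 1991.

[5] A. Condon, A. Deshpande, L. Hellerstein and N. Wu. Algorithms for distributional and adversarial pipelined filter ordering problems. *ACM Trans. Algorithms* 5, 2009.

[6] A. Deshpande and L. Hellerstein. Parallel pipelined filter ordering with precedence constraints. *ACM Trans. Algorithms* 8, 2012.

[7] N. R. Devanur, C. H. Papadimitriou, A. Saberi and V. V. Vazirani. Market equilibrium via a primal–dual algorithm for a convex program. *J. ACM* 55, 2008.

[8] R. Duan and K. Mehlhorn. A combinatorial polynomial algorithm for the linear Arrow–Debreu market. *Information and Computation* 243, 2015.

[9] A. Eguchi, S. Fujishige and T. Takabatake. A polynomial-time algorithm for the generalized independent-flow problem. *J. Oper. Res. Soc. Japan* 47, 2004.

[10] S. Fujishige and X. Zhang. New algorithms for the intersection problem of submodular systems. *Japan J. Indust. Appl. Math.* 9, 1992.

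[11] M. X. Goemans, S. Gupta and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. *IPCO*, 2017.

[12] L. Hellerstein and T. Lidbetter. A game theoretic approach to a problem in polymatroid maximization. *European J. Oper. Res.* 305, 2023. arXiv:2104.10236.

[13] L. Hellerstein, T. Lidbetter and D. Pirutinsky. Solving zero-sum games using best-response oracles with applications to search games. *Operations Research* 67, 2019.

[14] L. Hellerstein, Ö. Özkan and L. Sellie. Max-throughput for (conservative) $k$-of-$n$ testing. *Algorithmica* 77, 2017. Numbering follows arXiv:1109.3401.

[15] S. Iwata, L. Fleischer and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM* 48, 2001.

[16] M. S. Kodialam. The throughput of sequential testing. *IPCO*, 2001.

[17] Z. Liu, S. Parthasarathy, A. Ranganathan and H. Yang. A generic flow algorithm for shared filter ordering problems. *PODS*, 2008.

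[18] N. Olver and L. A. Végh. A simpler and faster strongly polynomial algorithm for generalized flow maximization. *J. ACM* 67, 2020. arXiv:1611.01778.

[19] S. Salloum and M. A. Breuer. An optimum testing algorithm for some symmetric coherent systems. *J. Math. Anal. Appl.* 101, 1984.

[20] L. A. Végh. A strongly polynomial algorithm for generalized flow maximization. *Math. Oper. Res.* 42, 2017. arXiv:1307.6809.
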